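# Tight Limits of Knowledge Transfer for Differentially Private Sparse Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In the knowledge transfer framework of Wang and Gu (2019), a teacher fitted to $n$ private examples labels $m$ independent auxiliary inputs. Gaussian noise makes the labels private, and a sparse student learns from them. We determine how accurate this pipeline can be when the teacher, the auxiliary distribution and the student may all be redesigned. Without eigenvalue conditions, the optimal excess loss against the best single feature out of $d$ is, up to factors $d^{o(1)}$,
$$\min\Big\{1,\ \frac1{n\epsilon}\max\Big\{1,\ \Big(\frac dm\Big)^{1/5},\ \frac{d^{3/5}}m,\ \frac d{m^3}\Big\}\Big\}.$$
The lower bound covers every deterministic teacher that is continuous in the data or, for least squares, is computed from the empirical loss. A new transfer scheme attains it. With the original choice $m=n$ and constant $\epsilon$, learning begins at $n=d^{3/10\pm o(1)}$, whereas unrestricted private algorithms need only $O(\log d)$ examples.

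## 1 Introduction

Medical and commercial datasets often have many more features than individuals, and those individuals expect confidentiality. Differential privacy (Dwork et al., 2006) formalizes this expectation, and sparsity is the usual way to cope with the number of features. Given $S=\{(x_i,y_i)\}_{i=1}^n$ with $x_i\in[-1,1]^d$, the task is to privately find a vector with at most $s$ nonzero entries and a small empirical loss
$$L_S(\theta)=\frac1n\sum_{i=1}^n\varphi(\langle\theta,x_i\rangle,y_i).$$

Several methods pay only logarithmically for the dimension, including the exponential mechanism (McSherry and Talwar, 2007) and private Frank–Wolfe (Talwar et al., 2015). Wang and Gu (2019) proposed a design that needs just one non-private fit. A teacher is trained on $S$, its noisy predictions on $m=n$ random auxiliary inputs are released, and a student is trained on the release. For linear regression with $s^*$ relevant features, they report error of order $s^{*2}\sqrt{\log d}/(n\epsilon)$ with no eigenvalue condition. They close by asking for lower bounds.

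Their sensitivity bound fails for their teacher (Remark 4.9). It is natural to ask whether a better teacher, auxiliary distribution or student could deliver such a guarantee. General lower bounds for private learning cannot decide this, since they are logarithmic in $d$.

We answer the question in terms of the function
$$\mathcal R(D,m)=\max\big\{1,\ (D/m)^{1/5},\ D^{3/5}/m,\ D/m^3\big\}.$$
Equivalently, $\mathcal R(D,m)$ is the least $R\ge1$ with
$$mR\,\min\{R^4,\ (mR)^{2/3},\ m^2\}\ge D. \tag{1.1}$$
Table 1 compares the rates. Our contributions are the following.

- **A lower bound for the framework.** Knowledge transfer incurs excess loss about $\mathcal R(d/s,m)/(n\epsilon)$, even on noiseless data explained by one feature. The teacher may be nonlinear, the auxiliary distribution is arbitrary, and the student has unlimited computing power.
- **A matching scheme.** We attain $\mathcal R(d,m)/(n\epsilon)$ up to logarithms, so all three polynomial regimes are real.
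- **Sharp exponents.** With $m=n$ and constant $\epsilon$, the sample complexity is $d^{3/10\pm o(1)}$. A rate that is polylogarithmic in the dimension takes $m=d^{1\pm o(1)}$ labels.

**Table 1.** Excess loss for one-sparse regression without eigenvalue conditions. Factors $d^{o(1)}$ and the cap at a constant are omitted.

| Method | Auxiliary labels | Excess loss | Status |
|---|---|---|---|
| Exponential mechanism | not a transfer scheme | $1/(n\epsilon)$ | upper bound |
| Frank–Wolfe | not a transfer scheme | $(n\epsilon)^{-2/3}$ | upper bound |
| Wang and Gu (2019) | $m=n$ | $1/(n\epsilon)$ | see Remark 4.9 |
| **This paper** | $d^{1/2}\le m<d$ | $(d/m)^{1/5}/(n\epsilon)$ | optimal for transfer |
| **This paper** | $d^{1/5}\le m\le d^{1/2}$ | $d^{3/5}/(mn\epsilon)$ | optimal for transfer |
| **This paper** | $d^{\Omega(1)}\le m\le d^{1/5}$ | $d/(m^3n\epsilon)$ | optimal for transfer |

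**Notation.** We write $[d]=\{1,\dots,d\}$, $e_j$ for a standard basis vector, and $\operatorname{supp}$ for the support. Logarithms are natural unless marked. For a random variable $X\ge0$, let $\operatorname{Ent}(X)=\mathbb E[X\log X]-\mathbb EX\log\mathbb EX$. Auxiliary symbols are local to the proof that introduces them.

### 1.1 Additional Related Work

Steinke and Ullman (2017) and Cai et al. (2021) prove lower bounds for all private selection and sparse regression algorithms. These grow logarithmically in $d$. The closest polynomial bound we know is due to Asi et al. (2026): selection from Gaussian-noised sums of per-example vectors needs $\Omega(\sqrt d/\epsilon)$ examples. A teacher is not such a sum, and our scheme goes below $\sqrt d$. With adaptive low-sensitivity queries, Gaussian noise suffices for polylogarithmic selection error (Steinke, 2025; Leeman and Manurangsi, 2025). Zhao and Zhu (2023) study the limits of knowledge transfer without privacy.

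Our proofs borrow several ideas:

- Fixed-point theorems were used to limit stable algorithms by Dixon et al. (2023), Chase et al. (2023) and Canonne et al. (2025).
- Recovering many message symbols from a small random part of a codeword is the method of Katz and Trevisan (2000).
- Our certificates, which fix a few coordinates and average the rest, are inspired by the spread lemma (Alweiss et al., 2021).
- Bounding a maximum by smoother averages is familiar from maximal inequalities (Harrow et al., 2014).
- We simulate Gaussian noise by dithering, as in Agustsson and Theis (2020).
- Our scheme creates a gap between candidates by subsampling, as in Leeman and Manurangsi (2025).

## 2 Preliminaries

Two datasets are adjacent if they differ in one example. Throughout, $\epsilon\in(0,1)$ and $\delta\in(0,1/2)$.

**Definition 2.1** (Dwork et al., 2006). A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal M(S)\in E]\le e^\epsilon\,\mathbb P[\mathcal M(S')\in E]+\delta$ for all adjacent $S,S'$ and all events $E$.

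**Lemma 2.2** (Dwork and Roth, 2014, Theorem A.1). If $\sigma>\sqrt{2\log(1.25/\delta)}\,\|a-a'\|_2/\epsilon$, then the laws $N(a,\sigma^2I)$ and $N(a',\sigma^2I)$ satisfy the inequality of Definition 2.1.

We next define the class of methods under study. All maps are assumed measurable.

**Definition 2.3.** A *transfer scheme* with $m$ labels consists of a distribution $\tilde{\mathcal D}$ on a space $\Omega$, a noise level $\sigma>0$, a teacher and a student. The teacher deterministically maps $S$ to a predictor $f_S:\Omega\to\mathbb R$. The synthetic dataset is
$$S^{\mathrm p}=\{(\omega_i,\ f_S(\omega_i)+\xi_i)\}_{i=1}^m,\qquad \omega_i\sim\tilde{\mathcal D},\quad \xi_i\sim N(0,\sigma^2),$$
with all draws independent. The student is a randomized map from $S^{\mathrm p}$ to an $s$-sparse vector $\theta^{\mathrm p}\in\mathbb R^d$. The scheme is $(\epsilon,\delta)$-DP if $S\mapsto S^{\mathrm p}$ is.

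Wang and Gu take $f_S(\omega)=\langle\hat\theta_S,\omega\rangle$ and a sub-Gaussian $\tilde{\mathcal D}$, and they train both models by iterative hard thresholding.

We also use two classical facts.

**Lemma 2.4** (Knaster, Kuratowski and Mazurkiewicz, 1929). Let $C_j$, $j\in A$, be closed subsets of the probability simplex on a finite set $A$. If every $p$ lies in some $C_j$ with $p_j>0$, then the sets have a common point.

**Lemma 2.5** (Hoeffding decomposition; O'Donnell, 2014, Section 8.3). A square-integrable function of independent variables can be written as $h=\sum_Ih_I$. Here $h_I$ depends only on the variables in $I$, has mean zero in each of them, and $\sum_I\mathbb Eh_I^2=\mathbb Eh^2$.

## 3 The Proposed Algorithm

Our scheme selects among $D\ge2$ given $s$-sparse candidates $\theta_1,\dots,\theta_D$ with $\|\theta_j\|_1\le1$. Let $\Gamma=\lceil C_0\log(Dm/\delta)\rceil$ for a large absolute constant $C_0$, and assume $m\ge4\Gamma^2$. Set
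$$m'=\frac m{4\Gamma^2},\qquad R=\mathcal R(5\Gamma D,m'),\qquad K_*=\min\{R^4,(m'R)^{2/3},m'^2\},$$
$$w=\frac{64\Gamma^2R}{n\epsilon},\qquad \kappa=\Gamma^4w,\qquad \alpha=\Gamma\kappa,\qquad \sigma=\Gamma^{-1/2}.$$

A *scale* is a power of two $k$ with $2\le k<4D$. It represents a guess for the number of nearly optimal candidates. There are at most $\Gamma$ scales.

**Lemma 3.1.** For each scale $k$ there is a list of $K=k\Gamma$ subsets of $[D]$, called *slots*, each of size at most $\lceil D/k\rceil$, with the following property. If $B\subseteq B'\subseteq[D]$, $|B|\ge k/8$ and $|B'|\le k/2$, then at least $K/32$ slots meet $B'$ in exactly one element, and that element lies in $B$.

At scale $k$, put $t=2$ if $K\le K_*$ and $t=1$ otherwise. Define
$$N=K^{1-1/t},\qquad U=\lceil m'/N\rceil,\qquad V=\lceil R/\sqrt N\rceil.$$
Give the members $j$ of each slot distinct names $(u_r(j),v_r(j))_{r\in[t]}$ in $([U]\times[V])^t$. Appendix A.2 checks that there are enough names. The margin of $j$ in a slot $F$ is
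$$\operatorname{gap}_S(F,j)=\min\Big\{\min_{j'\in F\setminus\{j\}}L_S(\theta_{j'}),\ \min_{j'\in[D]}L_S(\theta_{j'})+\alpha\Big\}-L_S(\theta_j).$$
At most one member of $F$ has positive margin. We call it the *winner* of $F$. Its loss is within $\alpha$ of the best candidate's.

> **Algorithm 1: Knowledge Transfer by Collisions**
>
> 1. **Auxiliary inputs.** Choose each scale with probability $1/\Gamma$, and a dummy input with the remaining probability. Given the scale, independently and uniformly choose a slot $F$, a part $r\in[t]$, a guess $u\in[U]$ and a threshold $\tau\in[0,\kappa/2]$.
> 2. **Teacher.** Predict $0$ on the dummy input. Otherwise predict
> $$f_S(\omega)=\sum_{j\in F}\mathbf 1\{u_r(j)=u\}\;v_r(j)\;\operatorname{clip}_{[0,1]}\Big(\frac{\operatorname{gap}_S(F,j)-\tau}{w}\Big).$$
> 3. **Student.** Round each noisy label to the nearest integer. Find a slot that has an example with a nonzero rounded label for each of its $t$ parts. Read a name from these guesses and labels, and output that candidate. If this fails, output $\theta_1$.

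The scheme has two ingredients. First, when about $N$ labels are nonzero, each conveys one of $m/N$ values through the guess it confirms, and one of $R/\sqrt N$ values through its size. Ignoring logarithms, a single label therefore names a winner whenever $D/k\le mR$.

Second, at smaller scales two labels must describe the same slot. By the birthday paradox, this takes $N\approx\sqrt k$. It is possible when $\sqrt k\le\min\{m,R^2\}$, and it improves on a single label when $k^{3/2}\le mR$. These constraints give the three terms in (1.1).

## 4 Main Results

We use one condition on the loss and one on the teacher.

**Condition 4.1.** The label set contains $0$ and $1$. The function $\varphi$ is continuous in its first argument, takes values in $[0,2]$ when that argument is in $[-1,1]$, and satisfies $\varphi(0,1)-\varphi(1,1)\ge1/3$.

**Condition 4.2.** At least one of the following holds.

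(a) For each $\omega$, the prediction $f_S(\omega)$ is continuous in the feature vectors of $S$.

(b) The loss is $\varphi(u,y)=(u-y)^2/2$ with labels in $[-1,1]$, and $f_S$ depends on $S$ only through the function $L_S$.

Part (b) allows discontinuous teachers. It covers hard thresholding, best subset selection, the Lasso and every other deterministic optimizer applied to a regularized version of $L_S$.

### 4.1 Results for Generic Models

**Theorem 4.3** (Lower bound). For each $\eta\in(0,1)$ there is $d_0$ such that the following holds for $d\ge d_0$. Suppose that $n\ge2$, $\delta\le\epsilon/(250ns)$ and
$$\rho:=\mathcal R(d^{1-\eta}/s,\ m)\ge16.$$
Under Conditions 4.1 and 4.2, every $(\epsilon,\delta)$-DP transfer scheme has a dataset on which, with probability at least $1/2$,
$$L_S(\theta^{\mathrm p})-\min_{j\in[d]}L_S(e_j)\ \ge\ \frac1{96}\min\Big\{1,\frac{\rho}{n\epsilon}\Big\}.$$

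**Remark 4.4.** The theorem needs only that the synthetic dataset be private. It assumes no rule for calibrating $\sigma$ and no moments of $\tilde{\mathcal D}$. On the bad event, the student uses only features that vanish throughout the dataset. A ridge penalty therefore cannot remove the error.

**Theorem 4.5** (Upper bound). Assume Condition 4.1 and $m\ge4\Gamma^2$. Algorithm 1 is $(\epsilon,\delta)$-DP and satisfies Condition 4.2. On every dataset, with probability at least $9/10$,
$$L_S(\theta^{\mathrm p})-\min_{j\in[D]}L_S(\theta_j)\ \le\ C\,\Gamma^{14}\,\frac{\mathcal R(D,m)}{n\epsilon},$$
where $C$ is an absolute constant.

**Remark 4.6.** The teacher of Algorithm 1 is a nonlinear predictor, built to locate the limit of the framework. We have not optimized the logarithms.

To combine the theorems, consider $(\epsilon,\delta)$-DP transfer schemes satisfying Condition 4.2. Let $\mathcal E$ be the infimum of the excess losses over the best of $\pm e_1,\dots,\pm e_d$ that such a scheme can guarantee on every dataset with probability $2/3$.

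**Corollary 4.7.** Assume Condition 4.1. Fix $a\in(0,1)$ and let $m=\lceil d^a\rceil$ with $d\to\infty$. Suppose that $n\ge2$, $\delta\le\epsilon/(250ns)$, and both $s$ and $\log(1/\delta)$ are $d^{o(1)}$. Then
$$\mathcal E=d^{\pm o(1)}\min\Big\{1,\frac{\mathcal R(d,m)}{n\epsilon}\Big\}.$$

### 4.2 Results for Specific Models

#### 4.2.1 Sparse linear regression

**Corollary 4.8.** Consider the squared loss in the setting of Corollary 4.7, with $m=n$ and constant $\epsilon$. Then
$$\mathcal E=d^{\pm o(1)}\cdot\begin{cases}1,& n\le d^{3/10},\\ d^{3/5}/n^2,& d^{3/10}\le n\le d^{1/2},\\ d^{1/5}/n^{6/5},& d^{1/2}\le n<d.\end{cases}$$
The lower bound holds on datasets with $y_i=\langle\theta^*,x_i\rangle$ for a standard basis vector $\theta^*$. The threshold $d^{3/10\pm o(1)}$ for vanishing error also holds against all one-sparse vectors with coefficient in $[-1,1]$.

**Remark 4.9.** Wang and Gu state their guarantee as a squared parameter error. On our datasets $L_S(\theta)\le(s+1)\|\theta-\theta^*\|_2^2/2$ for $s$-sparse $\theta$, so Corollary 4.8 limits that guarantee as well.

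The discrepancy comes from their sensitivity proof, which uses a first-order optimality inequality that requires a convex feasible set. For a counterexample, take $d=s+1$ and $n-1$ copies of $((1,\dots,1),1)$. Add $(e_1,0)$ to form $S$ and $(e_2,0)$ to form $S'$. The $s$-sparse minimizers of the loss plus $\lambda\|\theta\|_2^2/2$ omit coordinates $1$ and $2$, respectively. Their nonzero entries all equal $(s+\lambda n/(n-1))^{-1}$. Their distance is thus at least $\sqrt2/(s+2\lambda)$ for every $n\ge2$, rather than $O(\sqrt s/(n\lambda))$.

#### 4.2.2 Sparse logistic regression

**Corollary 4.10.** For $\varphi(u,y)=\log(1+e^u)-yu$ with $y\in\{0,1\}$, the rates and threshold of Corollary 4.8 hold among teachers that are continuous in the features.

## 5 Conclusions and Future Work

We found the optimal trade-off, up to factors $d^{o(1)}$, between private examples, auxiliary labels and dimension for knowledge transfer against one-sparse comparators. The result concerns worst-case datasets, independent auxiliary inputs and deterministic teachers satisfying Condition 4.2. It does not address designs with a sparse eigenvalue condition. We do not know whether Condition 4.2 can be removed. The optimal dependence on the sparsity of the comparator is also open.

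## A Proofs of the Main Results

### A.1 Proof of Theorem 4.3

Rescale the labels so that $\sigma=1$. We need three lemmas, proved in Appendix C. The first says that privacy limits the size of the labels.

**Lemma A.1.** Let $S,S_0$ differ in at most $n_0$ examples, and suppose $3n_0\delta/\epsilon\le1/2$. There is a function $g$ with $m\,\mathbb Eg(\omega)^2\le(8n_0\epsilon)^2$ that agrees with $f_S-f_{S_0}$ at all of $\omega_1,\dots,\omega_m$, except with probability $3n_0\delta/\epsilon$.

Fix $1\le n_0\le n-1$. For a probability vector $p$ on $[d]$, let $S(p)$ consist of $n_0$ copies of $(p/\|p\|_\infty,1)$ and $n-n_0$ copies of $(0,0)$. Let $q_j(p)=\mathbb P[\theta^{\mathrm p}_j\ne0]$ on this dataset. The second lemma forces an accurate student to spread its choices over any prescribed set.

**Lemma A.2.** Assume Condition 4.2, and suppose $\sum_{j\in\operatorname{supp}p}q_j(p)\ge1/2$ for every $p$. Then each nonempty $A\subseteq[d]$ has a vector $p_A$ such that
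$$\frac{|J|}{2|A|}\le8\sum_{j\in J}q_j(p_A)+4s\delta\qquad\text{for all }J\subseteq A.$$

The third lemma is the main step. It bounds the dimension in which independent labels can produce such spreading.

**Lemma A.3.** Fix $\eta\in(0,1/8)$, let $d$ be large in terms of $\eta$, and let $R\ge1$. Let $h_1,\dots,h_d:(\Omega\times\mathbb R)^m\to[0,1]$ satisfy $\sum_jh_j\le s$. Suppose each nonempty $A\subseteq[d]$ has a function $g_A$ such that:

1. $m\,\mathbb Eg_A(\omega)^2\le R^2$;
2. for at least half of the $j\in A$, we have $\mathbb E_{P_A^m}h_j\ge1/(32|A|)$, where $P_A$ is the law of $(\omega,g_A(\omega)+N(0,1))$.

Then $d^{1-8\eta}\le smR\min\{R^4,(mR)^{2/3},m^2\}$.

*Proof of Theorem 4.3.* Put $n_0=\min\{n-1,\lfloor\rho/(16\epsilon)\rfloor\}\ge1$. On $S(p)$, compare the student with $e_j$ for a largest coordinate $j$ of $p$. If the student's support misses $\operatorname{supp}p$, its excess loss is at least
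$$\frac{n_0}{3n}\ge\frac1{96}\min\Big\{1,\frac\rho{n\epsilon}\Big\}.$$
If the theorem fails, the hypothesis of Lemma A.2 therefore holds.

Let $S_0$ be the all-zero dataset. Let $h_j$ be the probability that the student uses coordinate $j$ after $f_{S_0}(\omega_i)$ has been added to each label. Then $\sum_jh_j\le s$. Obtain $g_A$ from Lemma A.1 applied to $S(p_A)$ and $S_0$. It satisfies property 1 with $R=\rho/2$.

Let $J=\{j\in A:\mathbb E_{P_A^m}h_j<1/(32|A|)\}$. Lemmas A.1 and A.2 give
$$\frac{|J|}{2|A|}\le8\Big(\frac{|J|}{32|A|}+\frac{3sn\delta}\epsilon\Big)+4s\delta\le\frac{|J|}{4|A|}+\frac18.$$
Thus $|J|\le|A|/2$, which is property 2. Lemma A.3 with $\eta/8$ in place of $\eta$, together with (1.1), gives $\rho/2\ge\rho$. This is a contradiction. ∎

### A.2 Proof of Theorem 4.5

The teacher is a continuous function of the numbers $L_S(\theta_j)$, so Condition 4.2 holds.

**There are enough names.** Put $D'=5\Gamma D$. A slot has at most $5D/k=D'/K$ members, and (1.1) gives $D'\le m'RK_*$. If $t=1$, then $UV\ge m'R\ge D'/K$. If $t=2$, then $m'R\ge K_*^{3/2}$ and $K\le K_*$ give
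$$(UV)^2\ge\frac{(m'R)^2}{K^{3/2}}\ge\frac{D'K_*^{1/2}}{K^{3/2}}\ge\frac{D'}K.$$
In both cases $N\le\min\{m',R^2\}$, so $U\le2m'/N$ and $V\le2R/\sqrt N$.

Call an input *active* if its slot has a winner $j$ and its guess equals $u_r(j)$. The teacher predicts zero on all other inputs. For a given part of a given slot with a winner, an input is active there with probability $p=1/(\Gamma KtU)$. Hence
$$\Gamma K^{-1/t}\le mp\le\frac{4\Gamma}{t}K^{-1/t}. \tag{A.1}$$

**Privacy.** Fix adjacent $S,S'$. Every margin changes by at most $4/n$. At most two members of a slot are winners for either dataset, so a prediction changes by at most $8V/(nw)$.

By (A.1), the number of inputs at scale $k$ that are active for $S$ or $S'$ is binomial with mean at most $8\Gamma N$. By the Chernoff bound, it is at most $16\Gamma N$ at every scale, except with probability $\Gamma e^{-8\Gamma/3}\le\delta/2$. On this event,
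$$\sum_{i=1}^m\big(f_S(\omega_i)-f_{S'}(\omega_i)\big)^2\le\sum_k16\Gamma N\cdot\frac{256R^2}{Nn^2w^2}\le\Big(\frac{64\Gamma R}{nw}\Big)^2=\frac{\epsilon^2}{\Gamma^2}.$$
Conditionally on such inputs, Lemma 2.2 applies with parameters $(\epsilon,\delta/2)$. The inputs have the same law under $S$ and $S'$, so the scheme is $(\epsilon,\delta)$-DP.

**Utility.** A *collision* is a set of $t$ active examples in one slot, one for each part. We bound three ways to fail.

First, some noise variable may have $|\xi_i|\ge1/2$. This has probability at most $2me^{-\Gamma/8}$.

Second, a collision may contain an example whose clipping factor lies strictly between $0$ and $1$. Each scale has at most $K(mp)^t\le16\Gamma^2$ collisions in expectation. The independent threshold puts a given example in this range with probability at most $2w/\kappa=2\Gamma^{-4}$. The total probability is at most $64/\Gamma$.

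Third, there may be no collision in a slot whose winner has margin at least $\kappa$. Let $B_i$ be the set of candidates within $i\kappa$ of the best loss. Some integer $0\le i\le\log_2D$ has $|B_{i+1}|\le2|B_i|$. Take the least scale $k\ge2|B_{i+1}|$, so that $|B_i|\ge k/8$. By Lemma 3.1 and $(i+1)\kappa\le\alpha$, at least $K/32$ slots have a winner with margin at least $\kappa$.

Consider the first $\operatorname{Poisson}(m/2)$ inputs of an infinite independent sequence. This number exceeds $m$ with probability $e^{-\Omega(m)}$. The slots above then contain collisions independently, each with probability $(1-e^{-mp/2})^t$. By (A.1) and $K\ge\Gamma$, none does with probability at most
$$\exp\big(-\Omega(K\min\{1,\Gamma^t/K\})\big)=e^{-\Omega(\Gamma)}.$$

For large $C_0$, the three failures have total probability at most $1/10$. Suppose none occurs. Since $\tau+w\le\kappa$, some collision has all its rounded labels nonzero. Moreover, any tuple the student finds is a collision whose rounded labels equal the $v_r(j)$ of its winner. The student therefore outputs a winner.

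The excess loss is at most $\alpha=64\Gamma^7R/(n\epsilon)$, and $R\le320\Gamma^7\,\mathcal R(D,m)$. ∎

## B Proofs of Specific Examples

*Proof of Corollary 4.7.* For $x\ge1$ we have $\mathcal R(d/x,m)\ge\mathcal R(d,m)/x$. Apply Theorem 4.3 with an arbitrarily small fixed $\eta<1-a$, for which $\rho\to\infty$. For the upper bound, apply Theorem 4.5 to the $2d$ candidates $\pm e_j$. Every candidate has excess loss at most $2$. ∎

*Proof of Corollaries 4.8 and 4.10.* Both losses satisfy Condition 4.1. The difference $\varphi(0,1)-\varphi(1,1)$ is $1/2$ for the squared loss and $\log2-\log(1+e^{-1})>1/3$ for the logistic loss.

For $n\le d^{3/10}$ we have $\mathcal R(d,n)\ge d^{3/5}/n\ge n$. For $d^{3/10}\le n\le d^{1/2}$, the largest term of $\mathcal R(d,n)$ is $d^{3/5}/n$. For $d^{1/2}\le n\le d$, it is $(d/n)^{1/5}$. This gives the rates.

Under the squared loss, each dataset $S(p)$ is fitted exactly by a standard basis vector. For fixed $a<3/10$, Theorem 4.3 gives constant error. For $a>3/10$ and general one-sparse comparators, apply Theorem 4.5 to a coefficient grid of spacing $1/\log d$. Both losses are $2$-Lipschitz in the coefficient, so the error tends to zero. ∎

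## C Proofs of Additional Lemmas

### C.1 Proof of Lemma 3.1

Form each slot from $b=\lceil D/k\rceil$ independent uniform draws. For fixed $B,B'$, a slot has the required property with probability at least
$$b\,\frac{|B|}D\Big(1-\frac{|B'|}D\Big)^{b-1}\ge\frac18\cdot\frac12.$$
By the Chernoff bound, fewer than $K/32$ slots have it with probability at most $e^{-k\Gamma/128}$. There are at most $(2D+1)^k$ pairs $B,B'$, so a union bound applies when $C_0$ is large. ∎

### C.2 Proof of Lemma A.1

For two adjacent datasets, let $\pi$ be the probability that their prediction vectors on $\omega_1,\dots,\omega_m$ are more than $4\epsilon$ apart. Apply privacy to the event that this happens and the label vector is closer to the first prediction vector. With $\Phi$ the standard normal distribution function,
$$\pi\big(\Phi(2\epsilon)-e^\epsilon\Phi(-2\epsilon)\big)\le\delta.$$
Concavity on $[0,2]$ gives $\Phi(2\epsilon)\ge1/2+\epsilon/3$. Log-concavity gives $\Phi(-2\epsilon)\le e^{-\epsilon}/2$. Hence $\pi\le3\delta/\epsilon$.

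Let $\Delta=f_S-f_{S_0}$ and $r=4n_0\epsilon$. Along a path of adjacent datasets, the triangle inequality gives
$$\mathbb P\Big[\sum_i\Delta(\omega_i)^2>r^2\Big]\le3n_0\delta/\epsilon.$$
Let $g$ be $\Delta$ clipped to $[-r,r]$. It has the claimed agreement with $\Delta$.

The sum $\sum_ig(\omega_i)^2/r^2$ has independent terms in $[0,1]$ and is at most $1$ with probability at least $1/2$. If its mean $\mu$ exceeds $1$, Chebyshev's inequality gives $1/2\le\mu/(\mu-1)^2$. Thus $\mu\le4$. ∎

### C.3 Proof of Lemma A.2

Under Condition 4.2(a), each $q_j$ is continuous by dominated convergence. Apply Lemma 2.4 to the sets $\{q_j\ge1/(2|A|)\}$ in the simplex on $A$. Their common point serves as $p_A$.

Now assume Condition 4.2(b). Write $z(p)=(p/\|p\|_\infty,1)$. Triangulate the simplex on $A$ so finely that $z$ varies by at most $1/(2n_0)$ in $\ell_\infty$ on each cell. Let $\bar q_j$ interpolate $q_j$ linearly from the vertices.

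A point $p$ is a convex combination of vertices supported within $\operatorname{supp}p$, so $\sum_{j\in\operatorname{supp}p}\bar q_j(p)\ge1/2$. Lemma 2.4 gives a point $p^\circ$ with $\bar q_j(p^\circ)\ge1/(2|A|)$ for every $j\in A$. Let $p_A$ be a vertex of a cell containing $p^\circ$.

Take any vertex $v$ of that cell. Put $z=z(v)$, $z'=z(p_A)$ and
$$u_\pm=\tfrac14(z+z')\pm n_0(z-z')\in[-1,1]^{d+1}.$$
Direct expansion shows that
$$n_0zz^\top+u_-u_-^\top=n_0z'z'^\top+u_+u_+^\top.$$
Replace one zero example of $S(v)$ by $u_-$, and one zero example of $S(p_A)$ by $u_+$. The new datasets have the same second moments, hence the same loss function and the same teacher.

Two applications of privacy now give $\mathbb P_{S(v)}[E]\le8\,\mathbb P_{S(p_A)}[E]+4\delta$ for every output event $E$. Since $|J\cap\operatorname{supp}\theta^{\mathrm p}|\le s$,
$$\sum_{j\in J}q_j(v)\le8\sum_{j\in J}q_j(p_A)+4s\delta.$$
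Average over $v$ with the barycentric weights of $p^\circ$. ∎

### C.4 Proof of Lemma A.3

We will describe many elements of a random set $A$ using too little information. The description consists of a small pool of labeled examples and a few extra examples for each element. The extra examples are sent as one unordered set, without saying which belong together. Lemma C.1 shows that a few extra examples suffice. Lemma C.2 shows that regrouping them produces few false elements.

Terms $o(1)$ refer to $d\to\infty$ and depend only on $\eta$. Put
$$N=\min\{m,R^2\},\qquad k_0=\min\{N^2,(mR)^{2/3}\}\ge N,$$
and suppose for contradiction that $smRk_0<d^{1-8\eta}$. Define
$$k=\lceil k_0d^{3\eta}\rceil,\qquad L_0=\Big\lceil\frac k{Nd^\eta}\Big\rceil,\qquad\lambda=\frac1{kd^\eta},\qquad t_0=\lceil1/\eta\rceil.$$
For large $d$ we have $m,R\le d$, $\ d^{2\eta}\le L_0\le k\le d^{1-4\eta}$ and $\lambda\ge1/d$.

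Given $A$, draw an array $Z_{il}$ of independent samples from $P=P_A$, with rows $i\in[m]$ and columns $l\ge1$. The first $L_0$ columns form the *pool*. A *patch* $W$ is a possibly empty set of positions $(i,l)$ with $l>L_0$, at most one in each row. Its weight is $\operatorname{wt}(W)=\prod_{(i,l)\in W}l$.

Let $\bar h_j(W)$ be the average of $h_j(Z_{1l_1},\dots,Z_{ml_m})$ when rows in $W$ use their patch columns and all other rows use independent uniform pool columns. We say that $W$ *certifies* $j$ if
$$\bar h_j(W)\ge\lambda\operatorname{wt}(W).$$
Every certificate has $\operatorname{wt}(W)\le1/\lambda\le d$. In particular, it has at most $t_0$ positions and uses only columns up to $d$.

**Lemma C.1.** If $\mathbb E_{P^m}h_j\ge1/(32k)$, then $j$ has a certificate with probability $1-o(1)$.

*Proof.* Write $h=h_j$ and $q=\mathbb Eh$, so that $\log(1/q)\le\log d$. Set $\Lambda=\log^2d$ and $\tau=L_0/\Lambda\ge e^2$. Let $H_i(z_1,\dots,z_i)$ be the expectation of $h$ given its first $i$ arguments.

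We replace $P$, one row at a time, by an unbiased random measure $\pi_i$ supported on that row. Suppose $\pi_1,\dots,\pi_{i-1}$ are defined, with product $\pi_{<i}$. Put
$$X_{i-1}=\int H_{i-1}\,d\pi_{<i},\qquad\phi(z)=\frac1{X_{i-1}}\int H_i(\cdot,z)\,d\pi_{<i},$$
taking $\phi\equiv1$ if $X_{i-1}=0$. Then $\mathbb E_P\phi=1$. With $b(z)=\lceil\Lambda\phi(z)\rceil$, give the entry $z=Z_{il}$ the mass

- $1/L_0$, if $\phi(z)\le\tau$ and $l\le L_0$;
- $1/b(z)$, if $\phi(z)>\tau$ and $b(z)<l\le2b(z)$;
- zero otherwise.

This defines $\pi_i$. Call entries of the second kind *extra*. They lie outside the pool and have mass at most $\min\{1/L_0,2/l\}$.

Given the earlier rows, $\pi_i$ has mean $P$. Hence $\pi_{<i}$ has mean $P^{i-1}$, and $(X_i)$ is a nonnegative martingale with $X_0=q$.

Let $\psi(x)=x\log x-x+1$ and $E_i=\mathbb E_P\psi(\phi)$. Since $\operatorname{Ent}$ is convex and positively homogeneous,
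$$X_{i-1}E_i\le\int\operatorname{Ent}_P\big(H_i(z_{<i},\cdot)\big)\,d\pi_{<i}(z_{<i}).$$
After taking expectations, the right sides telescope. Therefore
$$\sum_i\mathbb E[X_{i-1}E_i]\le\operatorname{Ent}(h)\le q\log(1/q)\le q\log d. \tag{C.1}$$

We have $\psi(x)\ge(x-1)^2/(2\tau)$ on $[0,\tau]$, and $\psi(x)\ge x$ for $x>\tau$. Given the earlier rows, the entries of row $i$ are independent, so
$$\operatorname{Var}\Big(\int\phi\,d\pi_i\Big)\le\frac{\mathbb E_P(\phi\mathbf 1\{\phi\le\tau\}-1)^2}{L_0}+\frac{\mathbb E_P[\phi\mathbf 1\{\phi>\tau\}]}\Lambda\le\frac{2E_i}\Lambda.$$
Apply $\operatorname{Ent}(X)\le\operatorname{Var}(X)/\mathbb EX$ conditionally at each step. With (C.1), this gives $\operatorname{Ent}(X_m)\le2q/\log d$. Pinsker's inequality yields $\mathbb E|X_m-q|=o(q)$. By Doob's maximal inequality, the event $G=\{\min_iX_i\ge q/2\}$ has probability $1-o(1)$.

Given the earlier rows, row $i$ has at most $2\Lambda E_i$ extra entries in expectation. By (C.1), their total number $n_e$ satisfies
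$$\mathbb E[n_e\mathbf 1_G]\le\frac{4\Lambda}q\sum_i\mathbb E[X_{i-1}E_i]\le4\log^3d.$$
With probability $1-o(1)$, we thus have both $X_m\ge q/2$ and $n_e\le\log^4d$.

Expand $X_m=\int h\,d\pi_1\cdots d\pi_m$ according to the patch $W$ of extra entries used. The term for $W$ is at most $L_0^{-|W|}$, and also at most $2^{|W|}\bar h_j(W)/\operatorname{wt}(W)$. Terms with $|W|>t_0$ sum to at most
$$\sum_{r>t_0}(n_e/L_0)^r\le d^{-2}\le q/4.$$
There are at most $(n_e+1)^{t_0}$ other terms, so one of them has
$$\frac{\bar h_j(W)}{\operatorname{wt}(W)}\ge\frac q{4(2n_e+2)^{t_0}}\ge\lambda. \qquad∎$$

**Lemma C.2.** With probability $1-o(1)$, at most $skd^{2\eta}$ indices in $[d]$ have a certificate.

*Proof.* Let $\Sigma=\sum_{L_0<l\le d}1/l$, so that $1\le\Sigma\le\log d$. For $x\in[0,1]$, define a probability measure $\mu_i^x$ on row $i$. It gives mass $(1-x)/L_0$ to each pool entry, and mass $x/(l\Sigma)$ to column $l$ for $L_0<l\le d$. The squared masses sum to at most $1/L_0$.

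Fix $j$ and a patch $W$ with at most $t_0$ positions, all in columns up to $d$. Condition on its entries. Let $Q(x)$ be the integral of $h_j$ against $\mu_i^x$ in the other rows. Then $Q(x)\ge0$ and $Q(0)=\bar h_j(W)$.

Apply Lemma 2.5 to $h_j$ as a function of those other rows. The component $h_I$ contributes to $Q$ a polynomial in $x$ of degree at most $|I|$. Because $h_I$ has mean zero in each variable, its evaluations at different column choices are orthogonal. For fixed $x$, its contribution therefore has second moment at most $L_0^{-|I|}\mathbb Eh_I^2$. Contributions of different sets $I$ are also orthogonal.

Set $T=2t_0^2$. The finite difference
$$\Delta=\sum_{r=0}^T(-1)^r\binom TrQ(r/T)$$
annihilates every component with $|I|<T$. Hence $\mathbb E\Delta^2\le4^TL_0^{-T}\le4^Td^{-4t_0}$. There are at most $d^{2t_0+2}$ pairs $(j,W)$, and $t_0\ge8$. By Markov's inequality and a union bound, $|\Delta|\le\lambda/2$ for all pairs with probability $1-o(1)$.

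On this event, suppose $W$ certifies $j$. Then $Q(r/T)\ge2^{-T-1}\lambda\operatorname{wt}(W)$ for some $r\in[T]$. Keeping only the terms that use the entries of $W$ gives
$$\int h_j\,d\mu_1^{r/T}\cdots d\mu_m^{r/T}\ge Q(r/T)\prod_{(i,l)\in W}\frac1{Tl\Sigma}\ge\frac\lambda{2^{T+1}(T\log d)^{t_0}}.$$
For each $r$, the left sides sum over $j$ to at most $s$. The number of certified indices is thus at most $sT2^{T+1}(T\log d)^{t_0}/\lambda\le skd^{2\eta}$. ∎

We now complete the proof of Lemma A.3.

**Step 1: a random set and discrete labels.** Choose $k$ disjoint blocks of $b=\lfloor d/k\rfloor$ indices. Let $A$ contain one independent uniform element of each block.

For each position $(i,l)$ with $L_0<l\le d$, draw three independent variables, also independent of $A$: an input $\omega\sim\tilde{\mathcal D}$, a uniform $u\in[0,1]$, and the length $\chi$ of a standard Gaussian vector in $\mathbb R^3$. Call this collection $\mathcal U$. Let the label at that position be $2\chi(u+Y_{il})$, where $Y_{il}$ is the unique integer placing it in $(g_A(\omega)-\chi,\ g_A(\omega)+\chi]$.

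Given $A$, $\omega$ and $\chi$, the label's error is uniform on $[-\chi,\chi]$. This is also the law of one coordinate of that Gaussian vector given its length. So the entries have law $P_A$, as required.

Moreover $|Y_{il}|\le|g_A(\omega)|/(2\chi)+3/2$. Hence $|Y_{il}|\ge3$ implies $|Y_{il}|\le|g_A(\omega)|/\chi$. Since $\mathbb E\chi^{-2}=1$,
$$\sum_{i=1}^m\mathbb E\big[Y_{il}^2\mathbf 1\{|Y_{il}|\ge3\}\big]\le R^2. \tag{C.2}$$

The pool $\mathcal V$ uses ordinary Gaussian noise. Comparing each of its labels with $N(0,1+R^2/m)$ in relative entropy bounds its mutual information with $A$:
$$I(A;\mathcal V)\le\frac{L_0m}2\log\Big(1+\frac{R^2}m\Big)=O(L_0N\log d)=o(k). \tag{C.3}$$

**Step 2: the message.** If the conclusion of Lemma C.2 holds, choose the first certificate, in a fixed order, of each certified element of $A$. Let $\nu$ count these elements. Let $M$ be the set of all triples $(i,l,Y_{il})$ occurring in the chosen certificates. If that conclusion fails, put $\nu=0$ and $M=\emptyset$. Lemmas C.1 and C.2 give $\mathbb E\nu\ge k/4$.

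From $(\mathcal U,\mathcal V,M)$ one can compute the list $\mathcal L$ of all indices certified by patches contained in $M$. Replace the list by $\emptyset$ if it has more than $skd^{2\eta}$ elements. Then always
$$|\mathcal L|\le skd^{2\eta},\qquad|\mathcal L\cap A|\ge\nu.$$

**Step 3: the entropy of the message.** Define
$$a_l=3R\sqrt{ld^\eta/k},\qquad\gamma=mRd^\eta/k^{3/2}.$$
For $l>L_0$ we have $a_l\ge3$. Call a triple $x=(i,l,y)$ *small* if $|y|\le a_l$ and *large* otherwise. Give it the weight $\pi_x=1/(\gamma l^{3/2})$ if it is small, and $\pi_x=1/(d^2y^2)$ if it is large. Summing over $i\in[m]$, $L_0<l\le d$ and $y\in\mathbb Z$,
$$\sum_x\pi_x\le9kd^{-\eta/2}\log d+1=o(k).$$
Consider the distribution that gives a finite set of triples $M'$ the probability $\prod_{x\in M'}\pi_x/\prod_x(1+\pi_x)$. Comparing with it bounds the Shannon entropy:
$$H(M)\le o(k)+\mathbb E\sum_{x\in M}\log(1/\pi_x).$$

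A large triple has $\log(1/\pi_x)\le6(\log d)\,y^2/a_l^2$. By (C.2), all large triples in the array together contribute in expectation at most
$$6\log d\sum_{L_0<l\le d}R^2/a_l^2=o(k).$$

For small triples we distinguish two cases.

- If $k_0=(mR)^{2/3}$, then $\gamma\le1$.
- If $k_0=N^2$, then $L_0^2\ge1/\lambda$, so each certificate has at most one position.

In either case, any $r\ge1$ small triples of one certificate contribute at most
$$\log(\gamma^r\lambda^{-3/2})\le\log(\gamma\lambda^{-3/2})=\log(mRd^{5\eta/2}).$$
Assign each triple of $M$ to one certificate that contains it. We obtain
$$H(M)\le o(k)+\mathbb E\nu\cdot\log(mRd^{5\eta/2}). \tag{C.4}$$

**Step 4: the contradiction.** Define $\beta$ by $e^\beta=b/(sd^{2\eta})$. Our assumption gives $b\ge d/(4k_0d^{3\eta})>smRd^{5\eta}/4$. Hence $e^\beta\ge mRd^{3\eta}/4>1$.

For an independent copy $A'$ of $A$, independence across blocks gives
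$$\mathbb Ee^{\beta|\mathcal L\cap A'|}\le\exp\big(e^\beta skd^{2\eta}/b\big)=e^k.$$
The variational formula for relative entropy therefore yields
$$I(A;\mathcal U,\mathcal V,M)\ge\beta\,\mathbb E\nu-k.$$
Since $\mathcal U$ is independent of $(A,\mathcal V)$, the left side is at most $I(A;\mathcal V)+H(M)$. Combining this with (C.3), (C.4) and $\mathbb E\nu\ge k/4$ gives
$$\frac k4\log\frac{d^{\eta/2}}4\le k+o(k).$$
This is false for large $d$, which proves Lemma A.3. ∎
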